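# Divisibility conditions for integer rounding in the cutting stock problem

Claude

*Autonomous unpublished manuscript*

A cutting stock problem with sizes $a_1,\dots,a_n$ and stock length $b$ has the integer round-up property if, for all demands, rounding up the value of its linear relaxation gives the integer optimum. Marcotte proved this property for two sizes, for one divisibility chain of sizes, and for two chains of divisors of $b$. We determine exactly which sets of relations $a_i\mid a_j$ and $a_i\mid b$ guarantee it. In particular, it holds for every $b$ if the sizes are distinct and divisibility fails for only one pair of them, or for only two pairs of which at least one contains the largest size. We also show that two arbitrary chains need at most one bin beyond the rounded value, and that $\omega$ chains have additive gap $O(\log(\omega+1))$.

*Key words:* Cutting Stock Problem, Integer Rounding, Integral Decomposition, Divisibility.

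## 1. Introduction

Let $b$ be a positive integer and $a=(a_1,\dots,a_n)$ a vector of positive integers not exceeding $b$. Its components, which need not be distinct, are the *sizes*. A *pattern* is a vector $x\in\mathbb Z^n_+$ with $ax\le b$; it lists pieces that fit into one bin of capacity $b$. For a demand $w\in\mathbb Z^n_+$, the cutting stock problem is

$$\min\Big\{\sum_x y_x \;\Big|\; \sum_x y_x\,x\ge w,\ y\ge0,\ y\text{ integral}\Big\},\tag{CS}$$

where $x$ ranges over the patterns. As in Marcotte (1985), we write $(a_1,\dots,a_n:b)$ for this problem, $s_w^*$ for its value and $r_w^*$ for the value of its linear relaxation. The problem has the *integer round-up* (IRU) *property* if $s^*_w=\lceil r^*_w\rceil$ for every $w$.

A *fractional packing* of $w$ of weight $k$ is an expression $w=\sum_p\lambda_px^p$ with patterns $x^p$ and positive weights $\lambda_p$ of sum $k$. By Baum and Trotter (1981), the IRU property holds if and only if every integral $w$ with a fractional packing of integer weight $k\ge 1$ is a sum of $k$ patterns. We always verify it in this form.

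A *chain* is a list of sizes each of which divides the next. Marcotte (1985) established the IRU property in three cases:

- (M1) there are two sizes (her Corollary 3.2);
- (M2) the sizes form a chain (her Corollary 4.8);
- (M3) the sizes form two chains and all divide $b$ (her Theorem 5.1).

Chains were studied further by Coffman, Garey and Johnson (1987). Arithmetic criteria for splitting sums of unit fractions, which correspond to sizes dividing $b$, were given by Erdős and Zaks (1990).

The IRU property fails in general (Marcotte (1986)), and even for $(6,10,15:30)$ (Fieldhouse (1990)). Much later work therefore concerns the weaker inequality $s_w^*\le\lceil r_w^*\rceil+1$; see Scheithauer and Terno (1995) and Nitsche, Scheithauer and Terno (1998). Martinovic (2022) bounds the gap $s^*_w-r^*_w$ by $4/3$ when all sizes divide $b$. For arbitrary sizes, Hoberg and Rothvoss (2017) give a bound logarithmic in $r_w^*$, and the preprint OpenAI (2026) shows that no constant bound exists.

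In this paper we return to exact rounding and extend (M1)–(M3) as far as divisibility relations allow. Our main result, Theorem 6.1, gives a necessary and sufficient condition for a set of relations $a_i\mid a_j$ and $a_i\mid b$ to imply the IRU property. Section 2 collects elementary lemmas. Sections 3 and 4 prove the property for classes of problems which, to our knowledge, are new. Section 5 gives seven problems without it, and Section 6 shows that these results together decide every set of relations. Section 7 bounds the gap in terms of the number of chains.

## 2. Preliminary lemmas

The first lemma is the First-Fit Decreasing argument for chains (Marcotte (1985), Coffman, Garey and Johnson (1987)), stated for bins of unequal capacities.

**Lemma 2.1.** *Let $e_1\mid e_2\mid\cdots\mid e_m$. Bins of capacities $C_1,\dots,C_k\ge0$ can hold $w_j$ pieces of size $e_j$ for all $j$ simultaneously if and only if*

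$$\sum_{i=1}^k\lfloor C_i/e_j\rfloor\ \ge\ \sum_{l\ge j}(e_l/e_j)\,w_l\qquad\text{for } j=1,\dots,m.$$

**Proof.** Placing a piece of size $e_l$, $l\ge j$, lowers both sides of the $j$th inequality by $e_l/e_j$. This gives necessity. For sufficiency, place the pieces in order of decreasing index. While a piece of size $e_j$ is waiting, the left side of the $j$th inequality is positive, so some bin has room for it. □

Let $y=\sum\lambda_ip_i$, where the $\lambda_i$ are positive and the $p_i$ are affinely independent integral points. Suppose that their convex hull contains a further integral point $q=\sum\mu_ip_i$, where $\mu_i\ge0$ and $\sum\mu_i=1$. An *exchange* gives $q$ the weight $\varepsilon=\min\{\lambda_i/\mu_i\mid\mu_i>0\}$, replaces each $\lambda_i$ by $\lambda_i-\varepsilon\mu_i$, and discards the points of weight zero. It preserves $y$ and the total weight. A simplex is *empty* if its integral points are exactly its vertices.

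**Lemma 2.2.** *After finitely many exchanges, the points in use are the vertices of an empty simplex contained in the original one.*

**Proof.** An exchange discards some $p_i$ with $\mu_i>0$. The new points are therefore affinely independent, and their convex hull contains fewer integral points. □

For two sizes $a$ and $c$, let $K(C)=\operatorname{conv}\{(x,t)\in\mathbb Z_+^2\mid ax+ct\le C\}$.

**Lemma 2.3.** *Every integral demand $(w_1,w_2)\in K(C_1)+\cdots+K(C_k)$ can be packed into bins of capacities $C_1,\dots,C_k$.*

**Proof.** Choose a convex combination of integral points of each $K(C_i)$, so that the second coordinates sum to $w_2$ and the sum of the first coordinates is maximal. This linear program has $k+1$ equations and value at least $w_1$. In a basic optimal solution, all bins but at most one use a single integral point. The remaining bin, if any, has a point $(\xi,t)$ with $t$ integral. Replace it by $(\lfloor\xi\rfloor,t)$. The first coordinates still sum to at least $w_1$, and surplus pieces may be discarded. □

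## 3. Cutting stock problems of the form $(a,a',c,u_1,\dots,u_m:b)$, where $a\mid a'$

Lattice polygons have the integral decomposition property, but three-dimensional lattice polyhedra need not. The following family does.

**Lemma 3.1.** *Let $f,g:\mathbb R\to\mathbb R$ be affine, let $H\in\mathbb Z_+$, and let*

$$M=\{(t,u,v)\in\mathbb Z^3\mid 0\le t\le H,\ u\le f(t),\ v\le g(t)\}.$$

*For every positive integer $k$, each integral point $z$ of $k\operatorname{conv}M$ is a sum of $k$ points of $M$.*

**Proof.** The set $\operatorname{conv}M$ is a polyhedron whose integral points are those of $M$, and it is closed under decreasing $u$ or $v$. Among the points $y=z+\delta$ of $k\operatorname{conv}M$ with $\delta=(0,\delta_2,\delta_3)\ge0$, choose one maximizing $\delta_2+\delta_3$. Then $y/k$ lies on the boundary of $\operatorname{conv}M$. By Carathéodory's theorem and Lemma 2.2,

$$y=\sum\lambda_ip_i,\qquad\lambda_i>0,\qquad\sum\lambda_i=k,$$

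where the $p_i\in M$ are the vertices of an empty simplex and number at most three.

Put $\varphi_i=\lambda_i-\lfloor\lambda_i\rfloor$ and $k'=\sum\varphi_i\in\{0,1,2\}$, and consider the integral point

$$z'=z-\sum\lfloor\lambda_i\rfloor p_i=\sum\varphi_ip_i-\delta .$$

If $k'=0$, then $\delta$ is integral, and we subtract it from one of the $k$ summands of $y$. If $k'=1$, then $z'\in M$. It remains to write $z'$ as a sum of two points of $M$ when $k'=2$. In that case there are three points $p_i$, and $\varphi_i+\varphi_j>1$ for $i\ne j$.

The first coordinate of $z'$ lies in $[0,2H]$. By the change of variable $t\mapsto H-t$, we may assume that it is at most $H$. Define

$$\sigma(t,u,v)=(t,\ f(t)-u,\ g(t)-v),\qquad\sigma^*=2\sigma(z'/2).$$

An integral point belongs to $M$ exactly when $\sigma\ge0$ and $t\le H$. Since $\sigma$ is affine,

$$\sigma^*=\sum\varphi_i\sigma(p_i)+\delta\ \ge\ \sum\varphi_i\sigma(p_i)\ \ge\ 0.\tag{3.2}$$

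If $\sigma(p_i)\le\sigma^*$ for some $i$, then $\sigma(z'-p_i)=\sigma^*-\sigma(p_i)\ge0$. Hence $z'-p_i\in M$, and we are done.

Suppose instead that every $\sigma(p_i)$ exceeds $\sigma^*$ in some coordinate. No two of them do so in the same coordinate, by (3.2) and $\varphi_i+\varphi_j>1$. Each of the three coordinates is therefore exceeded by one of the three points. Thus the integral point $q=p_1+p_2+p_3-z'$ satisfies $\sigma(q)=\sum\sigma(p_i)-\sigma^*\ge0$. Moreover,

$$q=\sum(1-\varphi_i)p_i+\delta,$$

where the coefficients $1-\varphi_i$ are positive and sum to $1$. So the first coordinate of $q$ is at most $H$, and $q\in M$. If $\delta=0$, this contradicts the emptiness of the triangle. If $\delta\ne0$, then for small $\varepsilon>0$ the point

$$y+\varepsilon\delta=\sum\big(\lambda_i-\varepsilon(1-\varphi_i)\big)p_i+\varepsilon q$$

lies in $k\operatorname{conv}M$, contrary to the choice of $y$. □

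Now fix $a,a',c,b$. For $t\in\mathbb Z$, let $\rho(t)\in\mathbb Z_+^2$ consist of the least nonnegative residues of $b-ct$ modulo $a$ and modulo $a'$.

**Corollary 3.3.** *Let integers $t^p\in[0,H]$ carry nonnegative weights $\lambda_p$ of integer sum $k\ge1$, and suppose that $T=\sum\lambda_pt^p$ is an integer. Let $R\in\mathbb Z^2$ satisfy*

$$\sum\lambda_p\rho(t^p)\le R,\qquad R_1\equiv kb-cT\pmod a,\qquad R_2\equiv kb-cT\pmod{a'}.\tag{3.4}$$

*Then there are integers $t_1,\dots,t_k\in[0,H]$ with $\sum t_i=T$ and $\sum\rho(t_i)\le R$.*

**Proof.** Take $f(t)=(b-ct)/a$ and $g(t)=(b-ct)/a'$. The integral point

$$\big(T,\ (kb-cT-R_1)/a,\ (kb-cT-R_2)/a'\big)$$

arises from $\sum\lambda_p(t^p,\lfloor f(t^p)\rfloor,\lfloor g(t^p)\rfloor)$ by weakly decreasing the last two coordinates. Decompose it by Lemma 3.1, and let the $t_i$ be the first coordinates of the summands. □

**Theorem 3.5.** *Let $a\mid a'$.*

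(i) *The problem $(a,a',c:b)$ has the IRU property.*

(ii) *Let $u_1,\dots,u_m$ be common multiples of $a'$ and $c$ such that $(u_1,\dots,u_m:b)$ has the IRU property. If $a'\mid b$ or $c\mid b$, then so does $(a,a',c,u_1,\dots,u_m:b)$.*

**Proof.** We treat both parts together at first, with $m=0$ in (i). Put $G=\operatorname{lcm}(a',c)$, $b_0=b\bmod G$, $h=G/c$ and $\tau=\lfloor b_0/c\rfloor$. Then $\tau<h$, and $\rho$ has period $h$.

Take a fractional packing of weight $k$ of an integral demand. Let $A,A',T$ be the demands for $a,a',c$. In pattern $p$, the pieces of sizes $u_j$ leave free a length $b_0+GY^p$ with $Y^p\in\mathbb Z_+$, and there are $t^p\le\tau+hY^p$ pieces of size $c$. Pack all the pieces of sizes $u_j$ into $k$ bins, leaving free lengths $b_0+GY_i$. Comparing total lengths gives $\sum Y_i=\sum\lambda_pY^p$; call this integer $J$. Put

$$R_2=kb_0+GJ-cT-a'A',\qquad R_1=R_2-aA.$$

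In pattern $p$, the unused length is at least $\rho_1(t^p)$. The unused length together with the pieces of size $a$ is at least $\rho_2(t^p)$. Summing with the weights $\lambda_p$ shows that (3.4) holds. By Lemma 2.1, applied to the chain $a\mid a'$, it suffices to find integers $t_i$ such that

$$0\le t_i\le\tau+hY_i,\qquad\sum t_i=T,\qquad\sum\rho(t_i)\le R.\tag{3.6}$$

In (i), all $Y_i$ and $Y^p$ equal $\lfloor b/G\rfloor$, so Corollary 3.3 gives (3.6).

In (ii), let $t^*=0$ if $a'\mid b$, and $t^*=\tau$ otherwise. In either case $\rho(t^*)=0$. Define $\tilde t^p=t^p\bmod h$ if this residue is at most $\tau$, and $\tilde t^p=t^*$ if it is not. In the latter case $\tau<t^p<hY^p$. Hence we always have

$$0\le\tilde t^p\le\tau,\qquad t^p-hY^p\le\tilde t^p\le t^p,\qquad\rho(\tilde t^p)\le\rho(t^p).$$

In particular, $\sum\lambda_p\tilde t^p$ lies in the interval $I=[T-hJ,T]$.

Suppose first that $kt^*\in I$. Write $T-kt^*=\sum v_i$ with integers $0\le v_i\le hY_i$, all but at most one of which are multiples of $h$. Put $t_i=t^*+v_i$. At most one $\rho(t_i)$ is nonzero, so $\sum\rho(t_i)$ consists of the least nonnegative residues of $kb-cT$. Since $R\ge0$, the congruences in (3.4) give (3.6).

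Suppose next that $kt^*\notin I$. Move weight continuously from the points $\tilde t^p$ to $t^*$, until the weighted sum reaches an endpoint $\tilde T$ of $I$. This does not increase the weighted sum of $\rho$, and $c\tilde T\equiv cT\pmod G$. Corollary 3.3 gives integers $\tilde t_i\in[0,\tau]$ with sum $\tilde T$ and $\sum\rho(\tilde t_i)\le R$. Take $t_i=\tilde t_i$ if $\tilde T=T$, and $t_i=\tilde t_i+hY_i$ otherwise. Again (3.6) holds. □

Taking $a'=a$ and $A'=0$ gives the same statements for the two sizes $a,c$ in place of $a,a',c$.

## 4. Cutting stock problems of the form $(a,c,u_1,\dots,u_m,d,e:b)$, where $u_1\mid\cdots\mid u_m$

Throughout this section $m\ge0$, the sizes $u_1,\dots,u_m$ form a chain, and each $u_j$ divides both $d$ and $e$. A pattern is *full* if its length is exactly $b$. We first show that rounding need not increase the use of full patterns.

**Lemma 4.1.** *In the problem $(u_1,\dots,u_m,d,e:b)$, let an integral demand $w$ have a fractional packing of integer weight $k$ in which the full patterns have total weight $\theta$. Then $w$ is a sum of $k$ patterns of which at most $\theta$ are full.*

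**Proof.** We use induction on $m$. Let $m=0$. Minimize the weight of the full patterns over all fractional packings of $w$ of weight $k$, and take a basic optimal solution. Its patterns are affinely independent. An exchange does not increase the objective, because $q$ is full only if every $p_i$ with $\mu_i>0$ is full. By Lemma 2.2, we may assume that the patterns $p_i$ span an empty simplex.

The vertices of an empty simplex in the plane form an affine lattice basis of their affine hull. The integral point $w-(k-1)p_1$ lies in that hull, with affine coordinates $\lambda_1-k+1$ and $\lambda_i$ $(i>1)$. Hence all the $\lambda_i$ are integers, as required.

Let $m\ge1$. Dividing the sizes by $u_1$ and replacing $b$ by $\lfloor b/u_1\rfloor$ does not change the patterns. If $u_1\mid b$, it does not change the full patterns either. If $u_1\nmid b$, the original problem has no full pattern, and any decomposition will do. So we may assume that $u_1=1$.

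Deleting the pieces of this first size from the fractional packing creates no new full pattern. By induction, the other pieces can be packed into $k$ bins of which $N\le\theta$ are full. Let $W$ be $kb$ minus the total length of $w$. Each pattern that is not full wastes at least one unit, so $W\ge k-\theta$. Insert the unit pieces so that the $W$ unused units are spread over $\min\{W,k-N\}$ bins. The number of full bins is then $\max\{k-W,N\}\le\theta$. □

**Theorem 4.2.** *If $a$ and $c$ both divide each of $u_1,\dots,u_m,d,e$, then $(a,c,u_1,\dots,u_m,d,e:b)$ has the IRU property.*

**Proof.** Put $G=\operatorname{lcm}(a,c)$ and $b_0=b\bmod G$, and call $u_1,\dots,u_m,d,e$ the upper sizes. Take a fractional packing of weight $k$ of an integral demand. In pattern $p$, the upper pieces leave free a length $b_0+GY^p$. Let $\theta$ be the weight of the patterns with $Y^p=0$.

Apply Lemma 4.1 to the upper sizes divided by $G$, with capacity $\lfloor b/G\rfloor$. It packs the upper pieces into $k$ bins with free lengths $b_0+GY_i$, where $Y_i=0$ for at most $\theta$ bins. Comparing total lengths gives $\sum Y_i=\sum\lambda_pY^p$.

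Fix $\pi\in\mathbb R_+^2$. Let $V(Y)$ be the maximum of $\pi$ on $K(b_0+GY)$, and $V_G$ its maximum on $K(G)$. Clearly $V(Y+1)\ge V(Y)+V_G$.

We claim that equality holds for $Y\ge1$. Let $V(Y+1)$ be attained at a maximal integral point $(x,t)$. The capacity is at least $2G$. If $ax<G$ and $ct<G$, then $ax+ct\le2G-a-c$, contrary to maximality. So we can subtract $(G/a,0)$ or $(0,G/c)$ and obtain a point of $K(b_0+GY)$. This proves the claim.

Thus there are constants $\alpha$ and $\kappa\ge0$ with $V(Y)=\alpha+V_GY$ for $Y\ge1$ and $V(0)=\alpha-\kappa$. If $w'$ is the demand for the sizes $a,c$, then

$$\pi w'\le\sum_p\lambda_pV(Y^p)=k\alpha+V_G\sum_iY_i-\kappa\theta\le\sum_iV(Y_i).$$

This holds for every $\pi\ge0$, and $\sum_iK(b_0+GY_i)$ is a lower comprehensive polygon in $\mathbb R_+^2$. It therefore contains $w'$, and Lemma 2.3 completes the packing. □

## 5. Cutting stock problems without the IRU property

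Problem $E_1$ below is that of Fieldhouse (1990). Problem $E_2$ is obtained from it by working modulo $25$.

| | Problem | Demand $w$ | Patterns |
|---|---|---|---|
| $E_1$ | $(6,10,15:30)$ | $(4,2,1)$ | $(5,0,0)$, $(0,3,0)$, $(0,0,2)$ |
| $E_2$ | $(6,60,240,25:1680)$ | $(4,2,1,119)$ | $(5,0,0,66)$, $(0,3,0,60)$, $(0,0,2,48)$ |
| $E_3$ | $(3,9,99,73:8541)$ | $(1,2,162,14)$ | $(0,0,73,18)$, $(0,3,86,0)$, $(2,0,84,3)$, $(0,1,81,7)$ |
| $E_4$ | $(3,7,33,84:1617)$ | $(1,2,16,32)$ | $(0,0,21,11)$, $(0,3,0,19)$, $(2,0,3,18)$, $(0,1,8,16)$ |
| $E_5$ | $(3,7,15,42:336)$ | $(1,2,38,2)$ | $(0,0,14,3)$, $(0,3,21,0)$, $(2,0,22,0)$, $(0,1,19,1)$ |
| $E_6$ | $(3,9,4,72:78)$ | $(1,4,11,1)$ | $(2,0,0,1)$, $(0,0,1,1)$, $(0,6,6,0)$, $(0,2,15,0)$ |
| $E_7$ | $(3,4,24,36,144:170)$ | $(5,3,4,2,1)$ | $(0,0,1,0,1)$, $(6,2,0,0,1)$, $(2,2,5,1,0)$, $(2,2,2,3,0)$ |

**Lemma 5.1.** *In each of these problems, $r^*_w\le2<s^*_w$.*

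**Proof.** Give the listed patterns the weights $5/6,\,2/3,\,1/2$ in $E_1$ and $E_2$, and weight $1/2$ each in the other problems. This covers $w$, so $r_w^*\le2$.

In every case $aw=2b-1$. A packing into two bins would therefore give an integral $x$ with $0\le x\le w$ and $ax=b$. We show that there is none.

$E_1$: Reduction modulo $5$ and $3$ gives $x_1=x_2=0$. But $15x_3\le15$.

$E_2$: Modulo $5$ we get $x_1=0$. Dividing by $5$ then gives $2x_2+3x_3\equiv1\pmod5$, which has no solution with $x_2\le2$ and $x_3\le1$.

$E_3$: Modulo $9$, the pair $(x_1,x_4)$ must be $(0,0)$, $(0,9)$ or $(1,6)$. Then $x_2+11x_3$ is $949$, $876$ or $900$. So $x_2\equiv3$, $7$ or $9\pmod{11}$, whereas $x_2\le2$.

$E_4$: Modulo $3$ we get $x_2=0$, and then $x_1+11x_3\equiv7\pmod{28}$. So $x_3\equiv21$ or $26\pmod{28}$, whereas $x_3\le16$.

$E_5$: Modulo $3$ we get $x_2=0$, and then $3x_1+2x_4\equiv1\pmod5$. So $x_4\equiv3$ or $4\pmod5$, whereas $x_4\le2$.

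$E_6$: If $x_4=1$, then $3x_1+9x_2+4x_3=6$, which is impossible with $x_1\le1$. If $x_4=0$, the pieces of sizes $3,9,4$ in $w-x$ have total length $5$, which is also impossible.

$E_7$: Reduction modulo $4$ and $3$ gives $x_1=x_2=2$, so $2x_3+3x_4+12x_5=13$. Hence $x_4=1$ and $x_3=5$, whereas $x_3\le4$. □

## 6. Cutting stock problems with prescribed divisibility relations

A *scheme* consists of a partial order $\prec$ on $\{1,\dots,n\}$ and a set $D$ of indices such that $i\prec j\in D$ implies $i\in D$. A problem $(a_1,\dots,a_n:b)$ *obeys* the scheme if

$$a_i\mid a_j\ \text{ whenever } i\prec j,\qquad a_i\mid b\ \text{ whenever } i\in D.$$

Further divisibilities are allowed. Any set of relations of these two forms gives a scheme, after taking the transitive closure and identifying sizes that are forced to be equal.

The *blocks* of a scheme are the components of the graph joining incomparable indices. An index comparable with both ends of an edge is above both or below both. Hence the blocks can be numbered $B_1,\dots,B_\ell$ so that every element of $B_i$ is below every element of $B_j$ when $i<j$.

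A *pair* is a block with two elements. A *triple* is a block with three elements and exactly one relation $i\prec j$. A block is *neutral* if it is of one of the following kinds:

- (N1) a single element;
- (N2) a union of two chains, contained in $D$;
- (N3) a pair or a triple, at least one of whose maximal elements lies in $D$.

**Theorem 6.1.** *All problems obeying a given scheme have the IRU property if and only if one of the following holds:*

(A) *the blocks $B_1,\dots,B_{\ell-1}$ are neutral, and $B_\ell$ is neutral, a pair or a triple;*

(B) *exactly one of $B_1,\dots,B_{\ell-1}$ is not neutral, that block is a pair, and $B_\ell$ has at most two elements.*

**Proof.** *Sufficiency.* We claim that adjoining a neutral block below all the other blocks preserves the IRU property. The case of no other blocks is included.

For (N3), this is Theorem 3.5.

For (N1), divide all sizes by the new size $a$ and replace $b$ by $\lfloor b/a\rfloor$. The patterns do not change, and adjoining the size $1$ preserves the IRU property (Marcotte (1985), Lemma 2.4).

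For (N2), let $G$ be the least common multiple of the new sizes. It divides $b$ and all the old sizes. Given a fractional packing of weight $k$, pack the old pieces into $k$ bins. The free space splits into compartments of length $G$, say $J$ of them, and the new pieces have total length at most $JG$. Using patterns that fill a compartment with a single size, they have a fractional packing of weight at most $J$. By (M3), they fit into the compartments. This proves the claim.

Under (A), the sizes of $B_\ell$ give a problem with the IRU property, by the claim or by Theorem 3.5(i). We then adjoin $B_{\ell-1},\dots,B_1$ in turn.

Under (B), let $B_j$ be the exceptional pair. It does not meet $D$, so no higher block does. The neutral blocks $B_{j+1},\dots,B_{\ell-1}$ are therefore single elements. Theorem 4.2 applies to $B_j,\dots,B_\ell$; if $B_\ell$ is a single element, take $d=e$ and give $e$ zero demand. We then adjoin $B_{j-1},\dots,B_1$.

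*Necessity.* Suppose that the sizes of some problem $E_\nu$ are assigned to a set $S$ of indices so that, with the $b$ of $E_\nu$, all the relations prescribed within $S$ hold. For every other index $j$, put

$$a_j=\operatorname{lcm}\{a_i\mid i\in S,\ i\prec j\},$$

the empty least common multiple being $1$. In the seven problems, the least common multiples of all the sizes are $30,1200,7227,924,210,72,144$. None exceeds the corresponding $b$, so $a_j\le b$. The resulting problem obeys the scheme. With zero demand outside $S$, it violates the IRU property.

Assume now that all problems obeying the scheme have the IRU property, so that no such assignment exists.

*Step 1: every block is a union of two chains.* Three pairwise incomparable indices could receive the sizes of $E_1$, which all divide $b$. So there are no such indices, and Dilworth's theorem applies.

*Step 2: a block that is not neutral is a pair or a triple.* If not, then by Step 1 it has at least four elements, one of which is outside $D$. This element lies in a connected four-element set $S$, and some maximal element of $S$ is outside $D$. The graph on $S$ has no triangle, so it is a star, a path or a cycle.

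For a star, $S=\{i_1,i_2,i_3,i_4\}$ with $i_1\prec i_2\prec i_3$ and $i_4$ incomparable with the others. If $i_4\notin D$, assign the sizes of $E_2$ in the order listed; here $6$, $60$ and $240$ divide $b$. If $i_3\notin D$, assign those of $E_3$; here $3$, $9$ and $73$ divide $b$.

For a path or a cycle, we can label $S$ so that its relations are $i_1\prec i_3$, $i_2\prec i_4$ and possibly $i_1\prec i_4$. If $i_4\notin D$, assign the sizes of $E_4$; here $3$, $7$ and $33$ divide $b$. If $i_3\notin D$, assign those of $E_5$; here $3$, $7$ and $42$ divide $b$. Each case is a contradiction.

*Step 3: every triple below $B_\ell$ is neutral.* Otherwise write it as $\{i_1,i_2,i_3\}$ with $i_1\prec i_2$, and take $i_4\in B_\ell$. Only $i_1$ can lie in $D$. Since $3\mid78$, the sizes of $E_6$ can be assigned.

*Step 4: (A) or (B) holds.* If $B_1,\dots,B_{\ell-1}$ are neutral, (A) follows from Step 2. Otherwise the lowest block that is not neutral is a pair $\{i_1,i_2\}$, and neither it nor any higher block meets $D$. If (B) fails, there are two possibilities. The first is that another pair $\{i_3,i_4\}$ lies between this block and $B_\ell$; then take $i_5\in B_\ell$. The second is that $B_\ell$ is a triple; then write it as $\{i_3,i_4,i_5\}$ with $i_3\prec i_5$. In both cases the sizes of $E_7$ can be assigned, a contradiction. □

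The classes (M1)–(M3) all fall under (A). Taking $D=\emptyset$ gives the following extension of (M1) and (M2). Call two sizes *incomparable* if neither divides the other.

**Corollary 6.2.** *Let the sizes be distinct. Suppose that there is at most one incomparable pair of sizes, or that there are exactly two and the largest size belongs to at least one of them. Then $(a_1,\dots,a_n:b)$ has the IRU property for every $b\ge\max_ia_i$.*

**Proof.** Order the indices by divisibility. The largest size lies in $B_\ell$. The blocks with more than one element, if any, are one pair, or a triple $B_\ell$, or two pairs one of which is $B_\ell$. Thus (A) or (B) holds. □

Theorem 6.1 shows that this corollary is best possible for schemes with $D=\emptyset$. Such a scheme admits a counterexample if it has three or more incomparable pairs, or two incomparable pairs and a greatest element.

## 7. Cutting stock problems whose sizes form several chains

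When the IRU property fails, the number of chains still controls the gap. No assumption on $b$ is made in this section. The first proof uses a shift like the one in the linear grouping of Fernandez de la Vega and Lueker (1981).

**Theorem 7.1.** *If the sizes form two chains, then $s_w^*\le\lceil r^*_w\rceil+1$ for every $w$. Equality occurs in $E_6$.*

**Proof.** We may assume $w\neq0$. Take a fractional packing of weight $k=\lceil r_w^*\rceil$, and let $\beta^p$ be the length occupied by the first chain in pattern $p$. Lay intervals of lengths $\lambda_p$ along $[0,k]$ in order of nondecreasing $\beta^p$. This defines a nondecreasing step function $\beta$ on $[0,k]$.

For $i=0,\dots,k$, divide bin $i$ into a part of length $\beta(i)$ for the first chain and a part of length $b-\beta(i)$ for the second. For each size $e_j$ of the first chain,

$$\sum_{l\ge j}\frac{e_l}{e_j}w_l\le\int_0^k\Big\lfloor\frac{\beta(\xi)}{e_j}\Big\rfloor\,d\xi\le\sum_{i=1}^k\Big\lfloor\frac{\beta(i)}{e_j}\Big\rfloor,$$

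where the sum on the left runs over that chain. By Lemma 2.1, the first chain fits into its parts of bins $1,\dots,k$. Since $b-\beta$ is nonincreasing, the second chain likewise fits into its parts of bins $0,\dots,k-1$. The last assertion follows from Lemma 5.1. □

Hoberg and Rothvoss (2017) proved that there is an absolute constant $\gamma$ such that every cutting stock instance satisfies

$$s_w^*\le r_w^*+\gamma\log(r_w^*+2).$$

We combine this with two standard reductions: inserting small pieces last, and rounding down a basic solution (see Karmarkar and Karp (1982)).

**Theorem 7.2.** *If the sizes form $\omega$ chains, then $s_w^*\le r_w^*+\Gamma$ for every $w$, where $\Gamma=\max\{2,\gamma\log(10\omega^2)\}$.*

**Proof.** Merging equal sizes changes neither value, so we assume the sizes distinct. We use induction on the number of pieces. Let $w\ne0$ and $L=r^*_w$.

Suppose that some demanded piece has size at most $b/(L+1)$. By induction, the other pieces can be packed into $N\le L+\Gamma$ bins. If the piece fits into none of them, each has load greater than $bL/(L+1)$. The total length is at most $bL$, so $N<L+1$. One more bin then gives a packing with fewer than $L+2$ bins.

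Otherwise, since consecutive sizes in a chain differ by a factor of at least $2$, the number $d$ of demanded sizes is at most $\omega(1+\log_2(L+1))$. A basic optimal fractional packing uses at most $d$ patterns. If $L\ge d$, one of them, say $x$, has weight at least $1$. Then $0\ne x\le w$ and $r^*_{w-x}\le L-1$, so we apply the induction hypothesis to $w-x$ and add one bin.

In the remaining case,

$$L<\omega(1+\log_2(L+1))\le2\omega\sqrt{L+1}.$$

Hence $L+2<10\omega^2$, and the bound of Hoberg and Rothvoss finishes the proof. □

## 8. Conclusion

Theorem 6.1 identifies every set of relations $a_i\mid a_j$ and $a_i\mid b$ that guarantees integer rounding, and shows that the seven problems of Section 5 account for the failure of all the others. It classifies schemes, so an individual problem outside its classes may still have the IRU property for other arithmetic reasons. For arbitrary problems, the gap is at most logarithmic in the number of chains. The examples in OpenAI (2026) show that some dependence on this number is needed, and we do not know its true order of growth.
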